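# Estimating Spatial Autoregressive Models from Randomly Sampled Subnetworks: The $N^{3/4}$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to study a large network is to draw $n$ of its $N$ nodes at random and record their responses, their degrees and the edges among them. For the spatial autoregressive (SAR) model this design has been set aside, because the subnetwork quasi-maximum likelihood estimator is biased under it. We ask whether any estimator can succeed, and how many nodes it needs. For unknown networks of bounded degree, we show that the autocorrelation parameter can be estimated uniformly consistently if and only if $n/N^{3/4}\to\infty$. For $n\le N^{1-\eta}$, with any fixed $\eta>0$, the minimax mean squared error is of exact order $\min(1,N^3/n^4)$. It is attained by a closed-form estimator, for which we also establish asymptotic normality. The lower bound holds on every interval of parameter values, even for normal errors and undirected networks of degree at most three. If the error variance is known, the network is undirected and the parameter is bounded away from zero, the threshold falls to $N^{2/3}$.

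**KEY WORDS:** Horvitz–Thompson Estimator; Minimax Rate; Network Sampling; Spatial Autoregressive Model; Subnetwork

## 1. INTRODUCTION

The spatial autoregressive (SAR) model summarizes the dependence between connected nodes of a network by one parameter $\rho$. When the whole network is observed, $\rho$ can be estimated by quasi-maximum likelihood (Lee, 2004) or from quadratic moments (Kelejian and Prucha, 1999; Lee, 2007). For a large network, however, a researcher often sees only the subnetwork formed by $n$ of the $N$ nodes.

Chen et al. (2013) found empirically that treating such a subnetwork as the whole network can distort the estimate of $\rho$. Li et al. (2023) proved that the subnetwork quasi-maximum likelihood estimator (QMLE) is $\sqrt n$-consistent when few edges leave the sample. They therefore work with snowball and cluster sampling. They exclude simple random sampling (SRS), which gives a very sparse subnetwork and a biased QMLE. Yet SRS is a standard survey design, and it does not require tracing links. This raises a basic question. Is the failure due to the estimator, or does a random subnetwork lack the information?

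Several earlier works treat incomplete network data. Zhou et al. (2017) develop approximate and paired likelihood estimators from a first-order expansion, which is suited to small $\rho$. Huang et al. (2019) combine least squares with a design that collects the neighbors of the sampled nodes. Wang and Lee (2013) allow missing responses when the network is known. Chandrasekhar and Lewis (2016), Marray (2024) and Boucher and Houndetoungan (2025) correct regressions for missing links, for instance through a model of the network or aggregate statistics. On the minimax side, Hayes and Levin (2024) study fully observed networks with growing degrees, and Klusowski and Wu (2018) study the counting of small subgraphs from a random sample of nodes. We know of no work that determines the sample size needed to estimate $\rho$ under SRS when the rest of the network is unknown.

In this work we determine that sample size and the optimal rate beyond it. A random subnetwork contains many edges once $n\gg N^{1/2}$, so one might expect this to be enough. The correct threshold is $N^{3/4}$, the size at which connected sets of *four* nodes appear. Above it, a weighted moment equation estimates $\rho$ with mean squared error $O(N^3/n^4)$, without a model for the network and without assuming that $\rho$ is small. Our main result is the matching lower bound. To prove it, we construct SAR models with different values of $\rho$ in which all connected sets of at most three nodes have exactly the same response distributions.

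Section 2 gives the estimator and the main theorems. Section 3 describes the networks behind the lower bound, and Section 4 concludes. All proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. A Weighted Root Estimator

Let $A=(a_{ij})\in\{0,1\}^{N\times N}$ be an adjacency matrix with $a_{ii}=0$ and $d_i=\sum_ja_{ij}>0$. Put $W=(w_{ij})$ with $w_{ij}=a_{ij}/d_i$. The responses $\mathbb Y=(Y_1,\dots,Y_N)^\top$ follow
$$\mathbb Y=\rho W\mathbb Y+\mathcal E,\qquad \mathcal E=(\varepsilon_1,\dots,\varepsilon_N)^\top. \tag{2.1}$$
Let $\mathcal S$ be a uniformly random set of $n\ge4$ nodes, independent of $\mathcal E$. We know $N$. As in Li et al. (2023), we observe $Y_i$, $d_i$ and $a_{ij}$ for $i,j\in\mathcal S$. An *estimator* is any function of these data.

Define $B=(b_{ij})$ by $b_{ij}=\max(a_{ij},a_{ji})$, and consider
$$\psi(r)=\mathbb Y^\top(I-rW)^\top B(I-rW)\mathbb Y=T_0-2rT_1+r^2T_2,$$
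where
$$T_0=\sum_{i,j}b_{ij}Y_iY_j,\quad T_1=\sum_{i,j,l}b_{ij}w_{jl}Y_iY_l,\quad T_2=\sum_{i,j,k,l}b_{ij}w_{ik}w_{jl}Y_kY_l .$$
Since $B$ has zero diagonal, $\psi(\rho)=\mathcal E^\top B\mathcal E$ has mean zero for independent centered errors.

A summand is observed when all its indices lie in $\mathcal S$. If it has $s$ distinct indices, this has probability $\pi_s=\prod_{j=0}^{s-1}(n-j)/(N-j)$. Let $\widehat T_0,\widehat T_1,\widehat T_2$ be the sums of the observed summands, each divided by its own $\pi_s$. We define
$$\widehat\rho=\Big\{\widehat T_1-\big(\widehat T_1^2-\widehat T_0\widehat T_2\big)_+^{1/2}\Big\}\Big/\widehat T_2, \tag{2.2}$$
truncated to $[-1,1]$. If $\widehat T_2=0$, the ratio is replaced by $\widehat T_0/(2\widehat T_1)$, or by $0$ if $\widehat T_1=0$ as well. For bounded degrees the computation takes $O(n)$ operations.

Both ingredients of (2.2) are classical. The weights are those of Horvitz and Thompson (1952), applied to subgraphs by Frank (1978). Root estimators for fully observed networks are studied by Jin and Lee (2012).

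### 2.2. The Asymptotic Theory

We use the following conditions.

- **(C1) (Network Structure)** All in-degrees and out-degrees are at most a fixed $\Delta\ge3$.
- **(C2) (Error Distribution)** The $\varepsilon_i$ are independent and identically distributed, with mean $0$, variance $\sigma^2>0$ and $E\varepsilon_i^4\le\kappa\sigma^4$ for a fixed $\kappa\ge3$.
- **(C3) (Parameter Space)** The parameter $\rho$ lies in a fixed compact interval $\mathcal I\subset(-1,1)$ of positive length. If $\rho<-1/2$, then $A$ is symmetric.

Condition (C1) adds an out-degree bound to the in-degree bound of Li et al. (2023). The symmetry in (C3) is used only to keep the slope of $\psi$ away from zero. There is no condition on the edges that leave the sample. Under SRS with $n=o(N)$, almost all edges of the sampled nodes do so.

For a set $U$ of four nodes, let $y_U$ be the total of those summands of $T_2$ whose index set is $U$.

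**Theorem 1.** *Assume (C1)–(C3).*

*(a) For $4\le n\le N$, we have $E(\widehat\rho-\rho)^2\le C\min(1,N^3/n^4)$, where $C$ depends only on $\Delta$, $\kappa$ and $\mathcal I$.*

*(b) Fix $\rho\neq0$ and an error distribution with a finite eighth moment. Suppose that $n/N\to0$, that $n/N^{3/4}\to\infty$, and that $v_N=N^{-1}\sum_UEy_U^2$ is bounded away from zero. Then $(\widehat\rho-\rho)/\widehat{\rm SE}\to_dN(0,1)$, where*
$$\widehat{\rm SE}=\frac{\widehat\rho^{\,2}\big(\sum_{U\subset\mathcal S}y_U^2\big)^{1/2}}{2\pi_4\big(\widehat T_1-\widehat\rho\,\widehat T_2\big)}.$$

The proof is in Appendix A.2. The rate in (a) is far slower than $1/n$. The next theorem shows that it cannot be improved.

**Theorem 2.** *Fix $\mathcal I$ and $\eta>0$. There is $c>0$ such that, for all large $N$ and all $n\le N^{1-\eta}$, every estimator $\widetilde\rho$ satisfies*
$$\sup E(\widetilde\rho-\rho)^2\ge c\min(1,N^3/n^4).$$
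*The supremum is over $\rho\in\mathcal I$, normal errors with $\sigma^2\in[1/2,2]$, and undirected networks with all degrees at most three.*

The proof is in Appendix A.4. By Theorems 1 and 2, **a uniformly consistent estimator exists under (C1)–(C3) if and only if $n/N^{3/4}\to\infty$.** The interval $\mathcal I$ may be arbitrarily short, so the difficulty does not come from special values of $\rho$. For a sense of scale, the Weibo network of Li et al. (2023) has $N=557{,}818$, so $N^{3/4}$ is about 20,400 nodes, or 3.7% of the network.

### 2.3. The Value of Additional Information

The exponent $3/4$ reflects two unknowns, the network and the error variance. If $A$ were known, a summand of $\psi$ would be available once its two responses were sampled. The proof of Theorem 1(a) would then give the bound $O(N/n^2)$. Knowing only $\sigma^2$ gives an intermediate rate.

**Theorem 3.** *Assume (C1)–(C3), with $A$ symmetric, $0\notin\mathcal I$ and $\sigma^2=1$ known. For fixed $\eta>0$, large $N$ and $n\le N^{1-\eta}$, the minimax mean squared error for $\rho$ is of exact order $\min(1,N^2/n^3)$.*

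The proof is in Appendices A.2 and A.4. Knowledge of one scalar nuisance parameter thus lowers the threshold from $N^{3/4}$ to $N^{2/3}$.

## 3. LEAST FAVORABLE NETWORKS

Following Klusowski and Wu (2018), we build each hard network from disjoint copies of one small graph. Their graphs have matching counts of small subgraphs. Ours must also have matching response distributions on those subgraphs, for two values of $\rho$ at any prescribed small distance, up to a constant factor.

### 3.1. A Periodic Network

Let $K_{3,3}$ be the complete bipartite graph with sides $\{1,2,3\}$ and $\{1',2',3'\}$. The *flow* of a walk in $K_{3,3}$ is a $3\times3$ matrix. Its $(i,j)$ entry is the number of steps $i\to j'$ minus the number of steps $j'\to i$. Write $\langle x,y\rangle=\sum x_{ij}y_{ij}$ and $\|x\|_1=\sum|x_{ij}|$.

Let $\mathcal G$ be the graph whose nodes are the flows of walks starting at node $1$. Such a flow determines the endpoint of its walk. Two flows are adjacent if one arises from the other by one further step. The graph $\mathcal G$ is infinite, connected, bipartite and 3-regular. It is known as the maximal abelian cover of $K_{3,3}$.

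Call the flows of oriented 4-cycles *squares*, and those of oriented 6-cycles *hexagons*. We use two lattices.

- $L_1$ consists of the flows of closed walks. These are the integer matrices with zero row and column sums.
- $L_2\subset L_1$ is generated by the hexagons.

A hexagon is the difference of two distinct permutation matrices of the same parity. An even and an odd permutation of three letters agree in exactly one place, so the six even hexagons are orthogonal to the six odd ones. Hence $L_2$ is the orthogonal sum of two planar hexagonal lattices whose shortest vectors are the hexagons. Both $L_1$ and $L_2$ have rank four.

The lattice $L_1$ acts on $\mathcal G$ by translation, with six orbits. It follows that
$$\|x-y\|_1\le{\rm dist}(x,y)\le C\|x-y\|_1. \tag{3.1}$$
For an integer $\nu\ge1$, the quotient $\mathcal G/\nu L_i$ is a 3-regular bipartite graph with $O(\nu^4)$ nodes.

A *$j$-arc* is a walk of $j$ steps with no immediate reversal. The automorphisms of $K_{3,3}$ act transitively on its 3-arcs. Each automorphism $\phi$ acts linearly on flows and preserves $L_1$ and $L_2$. It lifts to $\mathcal G$ as $x\mapsto x_\phi+\phi x$, where $x_\phi$ is the flow of any walk from $1$ to $\phi(1)$. These lifts act transitively on the $j$-arcs of $\mathcal G$ for each $j\le3$, and they descend to every $\mathcal G/\nu L_i$.

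### 3.2. Two Models That Agree at Short Range

We regard a covariance matrix on a quotient as a function of pairs of nodes of $\mathcal G$. Below, $J=4$ corresponds to Theorem 2 and $J=3$ to Theorem 3.

**Proposition 1.** *Fix $\mathcal I$, $J\in\{3,4\}$ and an integer $K\ge4$. There are $c,C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $k=\log(1/\delta)$. Then there exist integers $\nu_1,\nu_2\in[ck,Ck]$ and parameters $(\rho_i,\sigma_i^2)\in\mathcal I\times[1/2,2]$, with $\sigma_1=\sigma_2=1$ if $J=3$, such that*
$$c\delta\le|\rho_1-\rho_2|\le C\delta,$$
*and the covariances $\Sigma_i$ of model (2.1) on $\mathcal G/\nu_iL_i$ satisfy*
$$|\Sigma_1(x,y)-\Sigma_2(x,y)|\le\begin{cases}0,&{\rm dist}(x,y)\le J-2,\\ C\delta,&{\rm dist}(x,y)=J-1,\\ Ck\delta,&{\rm dist}(x,y)\le K.\end{cases}\tag{3.2}$$

The proof is in Appendix A.3. The idea is that the two quotients are locally identical and differ only through walks that wind around them. The contributions of these walks grow with $\rho$ at different exponential rates, so their difference can be made to have a critical point. Near that point, a change of parameters absorbs the difference exactly at short distances.

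## 4. CONCLUDING REMARKS

Simple random sampling can be used for the SAR model, but its worst-case effective sample size is $n^4/N^3$. The estimator (2.2) attains the corresponding rate.

Several limitations remain. First, the lower bounds assume $n\le N^{1-\eta}$. For $n=N^{1-o(1)}$, the usual parametric bound of order $1/N$ matches Theorem 1 only up to a factor $N^{o(1)}$. Second, our hard networks are unions of small regular communities. We have not proved the lower bound for connected networks, and irregular networks may be easier. Third, the constants depend on $\Delta$, and we have not studied finite-sample performance. Rates for growing degrees and for models with covariates would be of interest.

## APPENDIX A: TECHNICAL PROOFS

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $N$ or $\delta$.

### Appendix A.1: Three Lemmas

**Lemma 1.** *Let $1\le s\le4$. Consider a family of $s$-element node sets $U$, with each node in $O(1)$ of them. Let $(z_U)$ be independent of $\mathcal S$, with $Ez_U^2=O(1)$. Put $Z=\sum_Uz_U$ and $\widehat Z_n=\pi_s^{-1}\sum_{U\subset\mathcal S}z_U$. Then*
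$$E(\widehat Z_n-Z)^2=\pi_s^{-1}\sum_UEz_U^2+O\big(N^s/n^{s-1}+N^2/n\big)=O\big(N^{s+1}/n^s\big).$$

*Proof of Lemma 1.* The left side equals $\sum_{U,U'}E(z_Uz_{U'})(\pi_{|U\cup U'|}/\pi_s^2-1)$. The pairs with $U=U'$ give the main term, up to $O(N)$. There are $O(N)$ other intersecting pairs, each contributing $O\{(N/n)^{s-1}\}$. There are $O(N^2)$ disjoint pairs, and for them $\pi_{2s}/\pi_s^2-1=O(1/n)$. ∎

The next lemma measures the winding walks. It uses exponential tilting, a standard method on periodic graphs (Kotani and Sunada, 2006). Let $\mathcal W$ be the transition matrix of simple random walk on $\mathcal G$. For $0<\rho<1$, put
$$G_\rho=\sum_{\ell\ge0}\rho^\ell\mathcal W^\ell,\qquad H_{i,\nu}(\rho)=\sum_{v\in L_i\setminus\{0\}}G_\rho(0,\nu v).$$
With $\lambda=3/\rho$, define $t_1,t_2>0$ by
$$2\cosh t_1=\lambda-\frac2{\lambda-1},\qquad2\cosh t_2=\lambda-1,\tag{A.1}$$
and set $\tau_1(\rho)=4t_1$ and $\tau_2(\rho)=6t_2$.

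**Lemma 2.** *(a) The $\tau_i$ are analytic on $(0,1)$, with $\tau_i'<0$ and $\tau_1<\tau_2$. Their ratio is not constant.*

*(b) For fixed $\rho$, we have $\nu^{-1}\log H_{i,\nu}(\rho)\to-\tau_i(\rho)$ as $\nu\to\infty$.*

*(c) For fixed $\rho$ and all large $\nu$, we have $H_{i,\nu+1}(\rho)\ge cH_{i,\nu}(\rho)$.*

*Proof of Lemma 2.* STEP 1. Analyticity and $\tau_i'<0$ follow from (A.1), which also gives
$$\sinh^2(t_1/2)=\frac{3}{3-\rho}\sinh^2(t_2/2).$$
By convexity of $\sinh$ on $[0,\infty)$, we get $t_1\le(3/2)^{1/2}t_2$, and so $\tau_1<\tau_2$. The ratio $t_1/t_2$ tends to $1$ as $\rho\to0$ and to $(3/2)^{1/2}$ as $\rho\to1$. This proves (a).

STEP 2. Let $\zeta$ be a square or a hexagon, and let $t\ge0$. Let $A_{t\zeta}$ be the adjacency matrix of $K_{3,3}$ with weight $e^t$ on steps along the cycle, $e^{-t}$ on steps against it, and $1$ elsewhere.

For a hexagon, the Perron root is $\lambda_t=1+2\cosh t$, with eigenvector $f\equiv1$. For a square, the root solves $\lambda_t=2\cosh t+2/(\lambda_t-1)$, with $f=1$ on the cycle and $f=2/(\lambda_t-1)$ off it. In both cases $f$ is also a left eigenvector, and $\lambda_t$ is strictly increasing. It equals $3/\rho$ at $t=t_\zeta$, where $t_\zeta=t_1$ for squares and $t_\zeta=t_2$ for hexagons. Hence, for $t<t_\zeta$,
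$$\sum_{v\in L_1}G_\rho(0,v)e^{t\langle\zeta,v\rangle}=\sum_\ell(\rho/3)^\ell\big(A_{t\zeta}^\ell\big)_{11}<\infty.\tag{A.2}$$

A nonzero $v\in L_1$ is an integer circulation. It therefore contains a directed cycle $\zeta$ carrying at least one unit on each edge. For this cycle, $t_\zeta\langle\zeta,v\rangle\ge\min(\tau_1,\tau_2)=\tau_1$.

A nonzero $v\in L_2$ has a nonzero component in one of the two hexagonal lattices. That component has length at least $\sqrt6$ and is within $30^\circ$ of some hexagon $\zeta$. So the integer $\langle\zeta,v\rangle$ is at least $6\cos30^\circ>5$, and $t_\zeta\langle\zeta,v\rangle\ge\tau_2$.

Now sum (A.2) over the finitely many $\zeta$, taking $t=(1-\epsilon)t_\zeta$. This gives $H_{i,\nu}\le C_\epsilon e^{-(1-\epsilon)\nu\tau_i}$ for every $\epsilon\in(0,1)$.

STEP 3. Take $\zeta$ to be a square if $i=1$ and a hexagon if $i=2$. Regard the eigenvector $f$ at $t=t_i$ as a function on $\mathcal G$. Then
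$$\widetilde{\mathcal W}(x,y)=\rho\,\mathcal W(x,y)e^{t_i\langle\zeta,y-x\rangle}f(y)/f(x)$$
is a transition matrix. The projected chain on $K_{3,3}$ has stationary law proportional to $f^2$. Its net stationary flow is zero off the cycle and a positive constant $a$ along it.

By the ergodic theorem, after $\lfloor\nu/a\rfloor$ steps the chain started at $0$ is within $o(\nu)$ of $\nu\zeta$ with probability at least $1/2$. By (3.1), it can then reach $\nu\zeta$ in $o(\nu)$ steps, each with probability bounded below. Thus
$$e^{\nu\tau_i}G_\rho(0,\nu\zeta)=\sum_\ell\widetilde{\mathcal W}^\ell(0,\nu\zeta)\ge e^{-o(\nu)},$$
which completes the proof of (b).

STEP 4. By (3.1), the terms of $H_{i,\nu}$ with $\|v\|_1>r_0$ sum to at most $\rho^{\nu r_0}/(1-\rho)$. By (b), this is below $H_{i,\nu}/2$ for a large fixed $r_0$ and all large $\nu$. The remaining terms satisfy $G_\rho(0,(\nu+1)v)\ge(\rho/3)^{{\rm dist}(0,v)}G_\rho(0,\nu v)$. This proves (c). ∎

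Different components of a sampled subnetwork can be correlated through unsampled nodes, and Proposition 1 does not match all these correlations. The last lemma shows that they are invisible when one does not know which components belong together. Bai and Hsing (2005) study a related effect for broken pairs, and Lunde (2026) for responses sampled from a graphon model without their edges. The proof builds on the convolution method of Le Cam (1960).

Take $R$ copies of a graph with $m$ nodes. Give them independent $N(0,\Sigma)$ response vectors, where $\Sigma$ has spectrum in $[a,1/a]$. Keep each node independently with probability $p$. For each component of kept nodes, record its position $U$ in the graph and its responses $Y_U$, but not its copy. Let $\Xi$ be the resulting point process. Write $P_U$ for the law of $(U,Y_U)$ for fixed $U$, and $\partial U$ for the set of outside neighbors of $U$.

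**Lemma 3.** *Let $\Lambda=R\sum_Up^{|U|}(1-p)^{|\partial U|}P_U$, summed over connected $U$ with $|U|\le K$. If $m^2p\le1/4$, then the total variation distance between $\Xi$ and the Poisson process with intensity $\Lambda$ is at most*
$$C\{m^2p+Rm(mp)^{K+1}\},$$
*where $C$ depends only on $a$ and $K$.*

*Proof of Lemma 3.* STEP 1. Deleting the copies with more than $K$ kept nodes changes $\Xi$ with probability at most $R(mp)^{K+1}$. The number of remaining nonempty copies is binomial, with success probability at most $mp$. The distance from a binomial law to the Poisson law of the same mean is at most the success probability (Barbour and Hall, 1984).

At a further cost $mp$, we may therefore replace $\Xi$ by the following process $\Xi^*$. Each pattern $V$ of kept nodes with $1\le|V|\le K$ occurs independently a Poisson number of times, with mean
$$\lambda_V=Rp^{|V|}(1-p)^{m-|V|}\in[Rp^{|V|}/2,\;Rp^{|V|}].$$
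The intensity $\Lambda^*$ of $\Xi^*$ is at most $\Lambda$, and the missing mass is at most $Rm(mp)^{K+1}$. It remains to compare $\Xi^*$ with the Poisson process of intensity $\Lambda^*$.

STEP 2. We work with finite signed measures on point configurations. The product is convolution under superposition, and $\|\cdot\|$ is the variation norm. Let $D_x$ be the unit mass at $\{x\}$ minus the unit mass at the empty configuration. Let $X_{V,1},X_{V,2},\dots$ be the random points produced by the components of $V$.

The connected patterns contribute the same Poisson factor $\Pi$ to both laws. The two laws are $\Pi e^{\mathsf A}$ and $\Pi e^{\mathsf B}$, where
$$\mathsf A=\sum_V\lambda_VE\Big\{\prod_i(1+D_{X_{V,i}})-1\Big\},\qquad\mathsf B=\sum_V\lambda_V\sum_iED_{X_{V,i}},$$
and the sums run over disconnected $V$. For $0\le t\le1$, $e^{t\mathsf A+(1-t)\mathsf B}$ is a probability measure. Differentiating in $t$ gives
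$$\|\Pi e^{\mathsf A}-\Pi e^{\mathsf B}\|\le\|\Pi(\mathsf A-\mathsf B)\|\le\sum_V\lambda_V\sum_{|F|\ge2}\Big\|\Pi\,E\prod_{i\in F}D_{X_{V,i}}\Big\|,\tag{A.3}$$
where $F$ runs over sets of components of $V$.

STEP 3. Fix $F$, with components $U_1,\dots,U_j$, and put $q=j/(j-1)$. Let $\Gamma$ be the covariance of their responses and $\Gamma_0$ its block diagonal part. Let $\mathcal L$ be the density of $N(0,\Gamma)$ with respect to $N(0,\Gamma_0)$.

A positive semidefinite matrix with $j$ blocks is at most $j$ times its block diagonal part. Applied to $\Gamma-aI$, this gives $\Gamma\preceq j\Gamma_0-(j-1)aI$. Hence $q\Gamma^{-1}-(q-1)\Gamma_0^{-1}$ is positive definite, and $\|\mathcal L\|_q$ is finite. By continuity and compactness, $\|\mathcal L\|_q\le C$.

The law $\Pi$ has the Poisson laws $\Pi_i$ of intensity $\lambda_{U_i}P_{U_i}$ as distinct factors. Dropping its other factors cannot decrease the norm in (A.3). For a configuration $\xi$, define
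$$(\mathcal T_if)(\xi)=\lambda_{U_i}^{-1}\sum_{x\in\xi}f(x)-\int f\,dP_{U_i}.$$
By the Mecke formula, $\mathcal T_if$ is the density of $\Pi_i\int D_xf(x)P_{U_i}(dx)$ with respect to $\Pi_i$. So the norm in (A.3) is at most $\|(\mathcal T_1\otimes\cdots\otimes\mathcal T_j)\mathcal L\|_1$.

The operator $\mathcal T_i$ has norm at most $2$ between the $L^1$ spaces, and norm $\lambda_{U_i}^{-1/2}$ between the $L^2$ spaces. By Riesz–Thorin interpolation, its norm between the $L^q$ spaces is at most $2\lambda_{U_i}^{-1/j}$. Applying this in each variable bounds the norm in (A.3) by
$$C\prod_{i=1}^j\lambda_{U_i}^{-1/j}\le\frac{C}{Rp^{|V|/2}}.$$
Therefore (A.3) is at most $C\sum_{s=2}^Km^sp^{s/2}\le Cm^2p$. ∎

### Appendix A.2: Proof of Theorem 1 and the Upper Bound in Theorem 3

By scale invariance, take $\sigma=1$. Put $M=W(I-\rho W)^{-1}$ and $\beta={\rm tr}(BM)/N$. The absolute row sums of $(I-\rho W)^{-1}$ are at most $1/(1-|\rho|)$. Hence $EY_i^4\le C$ and $\|M\|_F^2\le CN$. Also $\|B\|_2\le2\Delta$.

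STEP 1. We show that $\beta\ge1/3$. Write $\beta=\sum_{\ell\ge0}\rho^\ell c_\ell$, where $c_\ell={\rm tr}(BW^{\ell+1})/N\in[0,1]$ and $c_0=1$. Then $\beta\ge1$ for $\rho\ge0$. For $-1/2\le\rho<0$, we have $\beta\ge1-|\rho|/(1-\rho^2)\ge1/3$.

If $A$ is symmetric, put $D={\rm diag}(d_i)$ and $\overline W=D^{1/2}WD^{-1/2}$. This matrix is symmetric with spectrum in $[-1,1]$, and $B=DW$. Thus
$$N\beta={\rm tr}\{D\overline W^2(I-\rho\overline W)^{-1}\}\ge{\rm tr}(D\overline W^2)/2=N/2.$$

STEP 2. Define
$$Q_0=(\widehat T_0-2\rho\widehat T_1+\rho^2\widehat T_2)/N,\qquad Q_1=(\widehat T_1-\rho\widehat T_2)/N,\qquad Q_2=\widehat T_2/N.$$
The full-network versions of $Q_0$ and $Q_1$ are $\mathcal E^\top B\mathcal E/N$ and $\mathcal E^\top BM\mathcal E/N$, with means $0$ and $\beta$. Their variances are $O(1/N)$, since ${\rm var}(\mathcal E^\top P\mathcal E)\le C\|P\|_F^2$ for any matrix $P$. Grouping the summands by index set and applying Lemma 1 gives
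$$EQ_0^2+E(Q_1-\beta)^2\le CN^3/n^4.\tag{A.4}$$

Suppose $Q_1>0$, and let $h$ be the error of (2.2) before truncation. If $Q_1^2\ge Q_0Q_2$, then
$$h=Q_0\big/\big\{Q_1+(Q_1^2-Q_0Q_2)^{1/2}\big\}.\tag{A.5}$$
Otherwise $h=Q_1/Q_2$. In both cases $|h|\le|Q_0|/Q_1$. Hence
$$E(\widehat\rho-\rho)^2\le36EQ_0^2+4P(Q_1<1/6).$$
Part (a) follows from (A.4), Chebyshev's inequality and $|\widehat\rho-\rho|\le2$.

STEP 3. For Theorem 3, apply (2.2) to $\psi(r)=\pm\{\|(I-rW)\mathbb Y\|^2-N\}$, taking the sign of $\mathcal I$. Its summands involve at most three nodes, so (A.4) holds with $N^2/n^3$ on the right. Since ${\rm tr}(W)=0$, the role of $\beta$ is taken by
$$\pm{\rm tr}(M)/N=|\rho|\,{\rm tr}\{\overline W^2(I-\rho\overline W)^{-1}\}/N\ge|\rho|/(2\Delta).$$
The argument of Step 2 then gives the upper bound.

STEP 4. We turn to part (b). Put $p=n/N$ and $s_N=(N/p^4)^{1/2}$, so that $s_N=o(N)$. Define $Z$ and $\widehat Z_n$ as in Lemma 1 with $z_U=y_U$. Only $T_2$ has summands with four distinct indices. Since $Q_2=O_p(1)$, Lemma 1 and (A.5) give
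$$2\beta N(\widehat\rho-\rho)=\rho^2(\widehat Z_n-Z)+o_p(s_N).\tag{A.6}$$

We also have $N^{-1}\sum_Uy_U^2-v_N\to_p0$. Indeed, replacing $\mathbb Y$ by $\sum_{\ell\le\ell_0}\rho^\ell W^\ell\mathcal E$ changes each $y_U^2$ by $O(|\rho|^{\ell_0})$ in $L^1$. For fixed $\ell_0$, the new variables have bounded variances and a dependency graph of bounded degree, so Chebyshev's inequality applies. Lemma 1 with $z_U=y_U^2$ now yields
$$2\beta N\,\widehat{\rm SE}=\rho^2v_N^{1/2}s_N\{1+o_p(1)\}.\tag{A.7}$$

STEP 5. Give the nodes independent uniform labels on $[0,1]$. Let the sample of size $t$ consist of the nodes with the $t$ smallest labels. Given $\mathbb Y$, the sequence $\widehat Z_t$ is a reverse martingale. By Lemma 1, uniformly for $|t-n|\le n^{2/3}$,
$$E(\widehat Z_t-\widehat Z_n)^2=\big|E(\widehat Z_t-Z)^2-E(\widehat Z_n-Z)^2\big|=o(s_N^2).$$
Let $\mathcal S'$ be the set of nodes with labels at most $p$. Its size $n'$ is independent of the ordering, and $n'=n+O_p(\sqrt n)$. Therefore
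$$Z':=p^{-4}\sum_{U\subset\mathcal S'}y_U=\widehat Z_{n'}\{1+O_p(n^{-1/2})\}=\widehat Z_n+o_p(s_N).$$

Given $\mathbb Y$, the difference $Z'-Z$ is a sum of centered variables with a dependency graph of bounded degree. Its variance is $v_Ns_N^2\{1+o_p(1)\}$, and its third absolute moments sum to $O_p(N/p^8)$. For such a sum, the Kolmogorov distance to normality is at most a constant times the latter sum divided by the variance to the power $3/2$ (Chen and Shao, 2004). This ratio is $O_p\{(Np^4)^{-1/2}\}=o_p(1)$. Together with (A.6) and (A.7), this proves (b). ∎

### Appendix A.3: Proof of Proposition 1

The quotients are bipartite, so changing the sign of $\rho$ multiplies $\Sigma(x,y)$ by $(-1)^{{\rm dist}(x,y)}$. We may thus assume that $\mathcal I\subset(0,1)$. By Lemma 2(a), there is an interior point $\rho_0$ of $\mathcal I$ at which the positive numbers
$$\alpha_i=-\rho_0\tau_i'(\rho_0)/\tau_i(\rho_0),\qquad i=1,2,$$
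are different. All limits below are as $\delta\to0$.

STEP 1. Let $\nu_i$ be the least $\nu$ with $H_{i,\nu}(\rho_0)\le\delta$, and write $H_i=H_{i,\nu_i}$. By Lemma 2, $a_i:=H_i(\rho_0)/\delta\in[c,1]$ and $\nu_i/k\to1/\tau_i(\rho_0)$.

The function $w\mapsto k^{-1}\log H_i(\rho_0e^w)$ is convex, because $H_i$ is a power series with nonnegative coefficients. Near $w=0$ it converges to the smooth function $-\tau_i(\rho_0e^w)/\tau_i(\rho_0)$. By convexity, its derivative converges locally uniformly as well. Hence, for $\rho=\rho_0e^{u/k}$ and uniformly for bounded $u$,
$$H_i(\rho)=\delta\{a_ie^{\alpha_iu}+o(1)\},\qquad\rho H_i'(\rho)=k\delta\{a_i\alpha_ie^{\alpha_iu}+o(1)\}.\tag{A.8}$$

STEP 2. Let $\mu_i$ be the empirical eigenvalue distribution of the weighting matrix of $\mathcal G/\nu_iL_i$. It has mean $0$, variance $1/3$ and nonnegative moments. Put $g(x)=(1-\rho x)^{-1}$ and $H=H_1-H_2$. Transitivity gives $\mu_i(g)=G_\rho(0,0)+H_i(\rho)$. Since $g^2=\partial(\rho g)/\partial\rho$, we obtain
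$$\mu_1(g)-\mu_2(g)=H,\qquad\mu_1(g^2)-\mu_2(g^2)=H+\rho H'.\tag{A.9}$$

In model $i$, the covariance between the ends of a $j$-arc is a single number $\gamma_{i,j}$ for each $j\le3$. Let $m_{i,j}=\sigma_i^2\mu_i\{x^j(1-\rho_ix)^{-2}\}$, the common diagonal entry of $W^j\Sigma_i$. Counting walks gives
$$m_{i,0}=\gamma_{i,0},\quad m_{i,1}=\gamma_{i,1},\quad m_{i,2}=\frac{\gamma_{i,0}+2\gamma_{i,2}}3,\quad m_{i,3}=\frac{5\gamma_{i,1}+4\gamma_{i,3}}9.\tag{A.10}$$
So the first line of (3.2) holds if $m_{1,j}=m_{2,j}$ for $j\le J-2$.

Take $(\rho_1,\sigma_1^2)=(\rho,1)$ and $\rho_2=\rho+h$. Put $\omega_h=(1-hxg)^{-2}$, so that $(1-\rho_2x)^{-2}=g^2\omega_h$. Using powers of $1-\rho x$ as a polynomial basis, the matching conditions become
$$\sigma_2^2\,\mu_2(g^j\omega_h)=\mu_1(g^j),\qquad4-J\le j\le2.$$
If $J=4$, set $\sigma_2^2=1/\mu_2(\omega_h)$, which solves the equation with $j=0$. If $J=3$, set $\sigma_2^2=1$. Define $F_j(h,\rho)=\sigma_2^2\mu_2(g^j\omega_h)-\mu_2(g^j)$. By (A.9), it remains to solve
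$$F_1(h,\rho)=H(\rho),\qquad F_2(h,\rho)=H(\rho)+\rho H'(\rho).\tag{A.11}$$

STEP 3. We have $F_j(0,\rho)=0$. In a fixed neighborhood of $(0,\rho_0)$, the first and second derivatives of $F_j$ are bounded uniformly in $\delta$.

If $J=4$, the relations $xg=(g-1)/\rho$ and $g'\ge\rho/4$ give
$$\partial_hF_1(0,\rho)=(2/\rho){\rm var}_{\mu_2}(g)\ge\rho/24.$$
If $J=3$, then $\partial_hF_1(0,\rho)=2\mu_2(xg^2)\ge4\rho/3$. In either case, for bounded $u$ and small $\delta$, the first equation of (A.11) has a solution $h(\rho)$ that is continuous in $\rho$ and satisfies
$$c|H(\rho)|\le|h(\rho)|\le C|H(\rho)|=O(\delta).\tag{A.12}$$

The second equation now reads $\Phi(\rho)=0$, where $\Phi=\rho H'+H-F_2(h(\rho),\rho)$. By (A.8) and (A.12),
$$\Phi(\rho_0e^{u/k})/(k\delta)=a_1\alpha_1e^{\alpha_1u}-a_2\alpha_2e^{\alpha_2u}+o(1).$$
Recall that $\alpha_1\ne\alpha_2$ and $a_i\in[c,1]$. There is thus a fixed $u_0$ such that this expression has opposite signs at $u=\pm u_0$ for all small $\delta$. So $\Phi$ has a zero with $|u|\le u_0$. At that zero, (A.8) gives
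$$H(\rho)/\delta=a_1e^{\alpha_1u}(1-\alpha_1/\alpha_2)+o(1),$$
which is bounded away from zero. By (A.12), $c\delta\le|\rho_1-\rho_2|\le C\delta$ and $\sigma_2^2=1+O(\delta)$.

STEP 4. Since $\mu_i(1)=1$ and $\mu_i(x)=0$,
$$m_{i,0}-2\rho_im_{i,1}+\rho_i^2m_{i,2}=\sigma_i^2,\qquad m_{i,1}-2\rho_im_{i,2}+\rho_i^2m_{i,3}=0.$$
Use the first identity if $J=3$ and the second if $J=4$. As the lower moments agree, we get $m_{1,J-1}-m_{2,J-1}=O(\delta)$. With (A.10), this proves the second line of (3.2).

For the third line, take $x=0$ by transitivity. Put $S_\rho=\sum_\ell(\ell+1)\rho^\ell\mathcal W^\ell$, so that
$$\Sigma_i(0,y)=\sigma_i^2\sum_{v\in\nu_iL_i}S_{\rho_i}(0,y+v).$$
The terms with $v=0$ differ by $O(\delta)$ between the two models. Appending a path from $y+v$ to $v$ shows that $S_\rho(0,y+v)\le(3/\rho)^KS_\rho(0,v)$. The terms with $v\ne0$ therefore sum to at most $C\{H_i(\rho_i)+\rho_iH_i'(\rho_i)\}$, which is $O(k\delta)$ by (A.8). ∎

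### Appendix A.4: Proof of Theorem 2 and the Lower Bound in Theorem 3

Take $J=4$ for Theorem 2 and $J=3$ for Theorem 3. We may assume that $\eta\le1/4$. Set
$$K=\lceil1/\eta\rceil,\qquad p=2\max(n/N,N^{-1/J}),\qquad\delta=c_0(Np^J)^{-1/2},$$
where $c_0\le\delta_0$ is a small constant chosen below. Then $p\le2N^{-\eta}$, $k=\log(1/\delta)=O(\log N)$, and
$$\delta^2=2^{-J}c_0^2\min(1,N^{J-1}/n^J).\tag{A.13}$$
All $o(1)$ terms below are uniform in $n\le N^{1-\eta}$.

STEP 1. Take the two models of Proposition 1. Their graphs have $m_i=O(\log^4N)$ nodes. Under hypothesis $i$, the network consists of $R_i=\lfloor(N-3)/m_i\rfloor$ copies of $\mathcal G/\nu_iL_i$ and one cycle on the remaining nodes. The nodes are labeled uniformly at random. The errors are normal, and the parameters are $(\rho_i,\sigma_i^2)$. Let $\mathbb P_i$ be the law of the SRS data.

Consider instead keeping each node independently with probability $p$. With probability $1-o(1)$, at least $n$ nodes are kept and none lies on the extra cycle. On this event, the SRS data can be generated from the collection of kept components and their responses. One assigns distinct random labels, gives each node degree three, and retains $n$ nodes at random. This procedure is the same under both hypotheses.

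STEP 2. Apply Lemma 3. Its error bound is $o(1)$, because $m_i=O(\log^4N)$ and $Np^{K+1}=O(N^{-\eta})$. Then forget the position of each component, keeping only its induced graph and its responses, with its nodes in random order. The result is still a Poisson process. Call its intensity $\Lambda_i$.

For small $c_0$ we have $\nu_i>K+1$. By (3.1), the ball of radius $K+1$ in each quotient is then the same as in $\mathcal G$. By transitivity,
$$\Lambda_i=R_im_i\sum_U|U|^{-1}p^{|U|}(1-p)^{|\partial U|}\,\overline P_{i,U}.$$
Here $U$ runs over the finitely many connected subsets of $\mathcal G$ with $0\in U$ and $|U|\le K$. The measure $\overline P_{i,U}$ is the law of the randomly ordered graph on $U$, with centered normal responses of covariance $\Sigma_i$.

STEP 3. Write $d_H^2(\Lambda,\Lambda')=\int(\sqrt{d\Lambda}-\sqrt{d\Lambda'})^2$. This quantity is subadditive over sums of measures and does not increase under randomization. For centered normal laws of bounded dimension, with spectra in a fixed compact subset of $(0,\infty)$, $d_H$ is Lipschitz in the covariance.

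A connected set $U$ has diameter at most $|U|-1$. By (3.2), $d_H(\overline P_{1,U},\overline P_{2,U})$ is therefore zero for $|U|<J$, at most $C\delta$ for $|U|=J$, and at most $Ck\delta$ otherwise. Since $R_im_i=N-O(\log^4N)$,
$$d_H^2(\Lambda_1,\Lambda_2)\le CN\big(p^J\delta^2+p^{J+1}k^2\delta^2\big)+o(1)=Cc_0^2+o(1),$$
where $C$ does not depend on $c_0$.

The two Poisson laws have Hellinger affinity $\exp\{-d_H^2(\Lambda_1,\Lambda_2)/2\}$, so their total variation distance is at most $d_H(\Lambda_1,\Lambda_2)$. Choosing $c_0$ small, we conclude that ${\rm TV}(\mathbb P_1,\mathbb P_2)\le1/2$ for all large $N$.

STEP 4. For any estimator $\widetilde\rho$,
$$\sum_{i=1}^2E_{\mathbb P_i}(\widetilde\rho-\rho_i)^2\ge\frac{(\rho_1-\rho_2)^2}2\{1-{\rm TV}(\mathbb P_1,\mathbb P_2)\}\ge c\delta^2.$$
Each $\mathbb P_i$ is a mixture of admissible models with parameter $\rho_i$. Hence the maximal risk is at least $c\delta^2/2$, and (A.13) completes the proof. ∎
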